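# On the Approximate Separation of Multi-Disjunctive Inequalities for Chance-Constrained Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider chance-constrained covering problems with $N$ scenarios and $m$ rows per scenario, together with the multi-disjunctive valid inequalities of Cattaruzza, Labbé, Petris, Roland, and Schmidt. We ask how far a point $x$ must be from the closure of these inequalities before a violated one can be found efficiently. We show that one linear problem finds a violated inequality whenever $2x$ is outside the closure. No polynomial-time algorithm achieves a constant factor below $2$ unless $\mathrm{FPT}=\mathrm{W}[1]$. The factor $1+\varepsilon$ can nevertheless be reached in time $N^{O(\varepsilon^{-2}\log(2m/\varepsilon))}$ times a polynomial in the input size. For fixed $\varepsilon$, this is quasi-polynomial, and it is polynomial if $m$ is fixed as well. Exact separation is NP-hard already for $m=1$ with general probabilities. In contrast, under the almost-exponential time hypothesis, the weaker quantile cuts cannot be separated within any constant factor in polynomial time, even for $m=1$.

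2020 *Mathematics Subject Classification.* 90C11, 90C15, 90C57, 90C60.

*Key words and phrases.* Chance constraints, Valid inequalities, Closures, Separation, Approximation algorithms.

## 1. Introduction

A chance-constrained covering problem with finite support asks for a cheapest nonnegative vector that satisfies a random covering system with a prescribed probability. It reads

$$
\begin{aligned}
\min_{x,y}\quad & c^\top x\\
\text{s.t.}\quad & A^s x\ge y^s\mathbb 1,\quad s\in\mathcal S,\\
& \sum_{s\in\mathcal S}p^sy^s\ge 1-\tau,\\
& x\in\mathbb R^n_{\ge0},\quad y\in\{0,1\}^{\mathcal S}.
\end{aligned}\tag{1}
$$

Here, $\mathcal S$ is a set of $N\ge2$ scenarios with probabilities $p^s>0$, the $m\times n$ matrices $A^s$ are nonnegative, and $\tau\in(0,1)$. All data are rational and encoded in binary.

For $T\subseteq\mathcal S$, let $p(T)=\sum_{s\in T}p^s$ and $r(T)=p(T)-\tau$. We call $T$ *admissible* if $r(T)>0$. Let $\Lambda^m$ be the unit simplex in $\mathbb R^m$. Cattaruzza et al. [5] associate with an admissible set $T$ and multipliers $\lambda^s\in\Lambda^m$ the *multi-disjunctive valid inequality* (MD-VI)

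$$
\sum_{i=1}^nV_i(\lambda,T)\,x_i\ge r(T),\tag{2}
$$

where

$$
V_i(\lambda,T)=\max_w\Big\{\sum_{s\in T}(\lambda^s)^\top A^s_{\cdot i}\,w^s:\ \sum_{s\in T}w^s=r(T),\ 0\le w^s\le p^s,\ s\in T\Big\}.
$$

The closure multi-$\mathcal D$ is the set of all $x\ge0$ that satisfy every MD-VI. It is contained in the closure $\mathcal M$ of the quantile cuts [5, Proposition 7].

In [5], the separation of MD-VIs is shown to be NP-hard if the value $p(T)$ is prescribed, and heuristics are used in the computations. This leaves open what can be concluded when an efficient routine finds no cut. We make the question precise as follows.

**Definition 1.** Let $\rho\ge1$. Given an instance of Problem (1) and a rational point $x\ge0$, the *$\rho$-separation problem* is to return an MD-VI violated by $x$ or to assert correctly that $\rho x\in\text{multi-}\mathcal D$.

The case $\rho=1$ is exact separation. If a cutting-plane method stops at $x$ because a $\rho$-separation routine returns no cut, then $c^\top x$ is at least $1/\rho$ times the minimum of the objective over multi-$\mathcal D$.

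Throughout, $[a:b]=\{a,\dots,b\}$, $t^+=\max\{t,0\}$, and $\|\cdot\|$ is the $\ell_1$-norm. Minima, maxima, and positive parts of vectors are taken componentwise.

**Outline and Contributions.** After discussing related work in Section 2, we derive in Section 3 the formulas on which the later proofs rest. Section 4 contains the lower bounds. Exact separation is NP-hard without prescribing $p(T)$, already for $m=1$ with general probabilities. For unrestricted $m$, no constant $\rho<2$ is achievable in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$. Under the almost-exponential time hypothesis, quantile cuts admit no constant factor in polynomial time, even for $m=1$.

Section 5 contains the algorithms. The first one achieves $\rho=2$ by selecting the scenarios that have a row violated by at least $1/2$. The second one achieves $\rho=1+\varepsilon$ in time $N^{O(\varepsilon^{-2}\log(2m/\varepsilon))}$ times a polynomial. Under the almost-exponential time hypothesis, the logarithm of $m$ in this exponent cannot be replaced by a smaller power of it. Section 6 concludes, and Appendix A shows that the heuristics of [5] guarantee no finite factor.

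## 2. Literature Review

The MD-VIs extend the simple-disjunctive cuts of Qiu et al. [13], which are stated for $m=1$ and equiprobable scenarios. Quantile cuts are closely related to the mixing inequalities used by Luedtke [10]. Xie and Ahmed [14] show that separating quantile cuts is NP-hard and propose a heuristic. Recent cutting planes for chance constraints, such as those in [7, 12], form other families and involve the scenario indicators. To our knowledge, the closest results on the separation of MD-VIs are those in [5, Section 4], and no approximation guarantee or inapproximability result has been published for this problem.

Several of our tools have earlier sources. Carr et al. [3] test a single knapsack-cover inequality that is chosen by thresholding the fractional point. A threshold also distinguishes well-covered from poorly covered elements in algorithms for partial set cover; see [6]. In these works, the threshold serves a rounding argument. We instead compare one inequality with the entire closure.

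Our approximation scheme uses multiplicative updates as in the Winnow algorithm of Littlestone [9], with the usual relative-entropy analysis. Enumerating the possible mistake sequences of such an algorithm is a known way to bound covering numbers [15]. Two further steps are needed here. Lemma 3 makes the number of updates independent of $n$, and Lemma 4 turns a wrongly selected scenario into a computable update direction.

Our main reduction encodes vertex sets in the manner of a Bloom filter [2], using universal hashing [4]. Obtaining quasi-polynomial lower bounds from reductions of size roughly $2^{\sqrt L}$, where $L$ is the size of a formula, is a standard technique; see, e.g., [1]. We use it with the almost-exponential time hypothesis (Almost-ETH) of Manurangsi [11]. In the form given in [11, Lemma 4], it states that there is no $\xi>0$ for which 3-SAT with $L$ clauses can be decided in time $O(2^{L^{1-\xi}})$.

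## 3. Reformulation of the Separation Problem

For $x\ge0$ and admissible $T$, we set

$$
\varphi_T(x)=\min_\lambda\ \frac1{r(T)}\sum_{i=1}^nV_i(\lambda,T)\,x_i,\qquad \varphi(x)=\min_{T\text{ admissible}}\varphi_T(x).
$$

Both functions are nondecreasing and positively homogeneous. Moreover, $x\in\text{multi-}\mathcal D$ if and only if $\varphi(x)\ge1$.

### 3.1. Primal and Dual Formulas

Fix $x\ge0$. For $s\in\mathcal S$ and $z,u\in\mathbb R^n_{\ge0}$, define

$$
\nu^s(z)=\min_{j\in[1:m]}A^s_{j\cdot}z,\qquad e^s(u)=\min_{\lambda\in\Lambda^m}\sum_{i=1}^nx_i\big(\lambda^\top A^s_{\cdot i}-u_i\big)^+ .
$$

We call $e^s(u)$ the *excess* of scenario $s$ over $u$. The definition gives

$$
e^s(u)\le e^s(0)=\nu^s(x)\le u^\top x+e^s(u).\tag{3}
$$

**Lemma 1.** *For all $s\in\mathcal S$ and $u\ge0$, we have*

$$
e^s(u)=\max\{\nu^s(z)-u^\top z:\ 0\le z\le x\}.\tag{4}
$$

*For every admissible $T$ with $r=r(T)$, we have*

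$$
\varphi_T(x)=\min_{u\ge0}\Big\{u^\top x+\frac1r\sum_{s\in T}p^se^s(u)\Big\}\tag{5}
$$

*and*

$$
\varphi_T(x)=\max\Big\{\frac1r\sum_{s\in T}p^s\nu^s(z^s):\ \sum_{s\in T}p^sz^s=rx,\ 0\le z^s\le x,\ s\in T\Big\}.\tag{6}
$$

*Proof.* The sum in the definition of $e^s(u)$ is the maximum of $\lambda^\top A^sz-u^\top z$ over $0\le z\le x$. The minimax theorem for bilinear functions gives (4).

As in [5, Section 4.2], linear programming duality yields

$$
V_i(\lambda,T)=\min_{u_i\in\mathbb R}\Big\{ru_i+\sum_{s\in T}p^s\big((\lambda^s)^\top A^s_{\cdot i}-u_i\big)^+\Big\}.
$$

For $u_i<0$, this objective has slope $-\tau$, so we may require $u_i\ge0$. Multiplying by $x_i/r$, summing over $i$, and minimizing over $\lambda$ gives (5).

Finally, substitute $p^sz^s_i$ for $x_iw^s$ in the definition of $x_iV_i(\lambda,T)$. This shows that $\sum_ix_iV_i(\lambda,T)$ is the maximum of $\sum_{s\in T}p^s(\lambda^s)^\top A^sz^s$ over the feasible set of (6). Another application of the minimax theorem gives (6). □

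Problems (4)–(6) can be written as linear problems of polynomial size. In particular, for a given $T$, solving (5) provides $\varphi_T(x)$ and optimal multipliers. The difficulty thus lies in the choice of $T$.

### 3.2. Optimal Scenario Subsets

We call $(T^*,u^*)$ an *optimal pair* for $x$ if $\varphi_{T^*}(x)=\varphi(x)$ and $u^*$ attains the minimum in (5) for $T^*$. We write

$$
r^*=r(T^*),\qquad D=\varphi(x)-(u^*)^\top x .
$$

**Lemma 2.** *Every optimal pair satisfies $D\ge0$,*

$$
\sum_{s\in T^*}p^se^s(u^*)=r^*D,\qquad\text{and}\qquad e^s(u^*)\le D\quad\text{for all }s\in T^*.
$$

*Proof.* The first two claims follow from (5). They imply the third one if $D=0$, so let $D>0$. The equation can be rewritten as

$$
\sum_{s\in T^*}p^s\big(D-e^s(u^*)\big)=\tau D .
$$

Suppose that some term of this sum is negative, and let $T'\subset T^*$ index the nonnegative terms. The sum over $T'$ then exceeds $\tau D$, which means that

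$$
(p(T')-\tau)D>\sum_{s\in T'}p^se^s(u^*)\ge0 .
$$

Hence, $T'$ is admissible, and (5) gives $\varphi_{T'}(x)<(u^*)^\top x+D=\varphi(x)$. This is a contradiction. □

## 4. Complexity of the Separation Problem

Since $p(T)$ is not prescribed, the reductions for the MD-VIs must control admissible sets of all probabilities at once.

### 4.1. Exact Separation

**Proposition 1.** *For general probabilities, deciding whether a point violates an MD-VI is NP-hard, even if $m=1$ and every row is a binary vector with two ones.*

*Proof.* We reduce from VERTEX COVER. Let $G=(\mathcal V,E)$ have the edges $E_1,\dots,E_L$, and let $\mathrm{vc}(G)$ be its vertex cover number. Set

$$
\omega_j=4^{L-j},\qquad \Omega=\sum_{j=1}^L\omega_j,\qquad K=2|\mathcal V|,\qquad \tau=\frac{\Omega-1/3}{2\Omega}.
$$

For $j\in[1:L]$ and $a\in E_j$, we create a scenario $(j,a)$ with weight $\omega_j$, probability $\omega_j/(2\Omega)$, and constraint $x_{(j,a)}+x_a\ge1$. We evaluate $\varphi$ at the point given by $x_{(j,a)}=K\omega_j$ and $x_a=1$.

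Let $\omega(T)$ be the total weight of $T$ and let $\hat r=\omega(T)-\Omega+1/3$. Then $T$ is admissible if and only if $\omega(T)\ge\Omega$. In this case,

$$
\varphi_T(x)=\sum_ix_i\min\{1,\omega(T_i)/\hat r\},
$$

where $T_i$ consists of the scenarios in $T$ whose row contains variable $i$.

Suppose first that $T$ contains exactly one scenario for each edge. Then $\hat r=1/3$, and $\varphi_T(x)$ equals $K\Omega$ plus the number of vertices that occur in $T$. The minimum over these sets is $K\Omega+\mathrm{vc}(G)$.

For any other admissible $T$, let $j$ be the first index for which $T$ does not contain exactly one scenario. Since $\sum_{l>j}\omega_l=(\omega_j-1)/3<\omega_j$, admissibility forces $T$ to contain both scenarios of $E_j$. Moreover,

$$
\hat r\le\omega_j+\frac{\omega_j-1}3+\frac13=\frac43\,\omega_j .
$$

Each index $l<j$ therefore contributes $K\omega_l$ to $\varphi_T(x)$, and $j$ contributes at least $\frac32K\omega_j$. We obtain

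$$
\varphi_T(x)\ge K\Big(\Omega-\frac{\omega_j-1}3+\frac{\omega_j}2\Big)\ge K\Omega+\frac K2\ge K\Omega+\mathrm{vc}(G).
$$

Thus, $\varphi(x)=K\Omega+\mathrm{vc}(G)$. For an integer $\kappa\ge0$, the point $x/(K\Omega+\kappa+1)$ violates an MD-VI if and only if $\mathrm{vc}(G)\le\kappa$. □

### 4.2. Factors Below Two

With many rows per scenario, we can create a gap arbitrarily close to $2$.

**Proposition 2.** *Fix $\rho\in[1,2)$. Given a graph $G=(\mathcal V,E)$ with $E\neq\emptyset$ and $\kappa\in[1:|\mathcal V|]$, one can construct in time $2^{O(\kappa)}|\mathcal V|^{O(1)}$ an instance of Problem (1) and a point $x$ with the following properties.*

1. *The scenarios are equiprobable and all rows are unit vectors.*
2. *If $G$ has an independent set of size $\kappa$, then $\rho x\notin\text{multi-}\mathcal D$.*
3. *If $G$ has no independent set of size $\kappa$, then $x\in\text{multi-}\mathcal D$.*

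*Proof.* Fix a rational $\delta\in(0,1/4)$ with $\rho<(1-2\delta)(2-\delta)$, and set $\beta=\lceil\kappa/\delta\rceil$.

*Construction.* Let $P$ be a prime between $\max\{|\mathcal V|,\beta\}$ and twice this number, and regard $\mathcal V$ as a subset of $[0:P-1]$. Let $\mathcal H$ be the family of maps

$$
a\mapsto\big((\alpha_1a+\alpha_0)\bmod P\big)\bmod\beta,
$$

indexed by $\alpha_1\in[1:P-1]$ and $\alpha_0\in[0:P-1]$. For $a\ne a'$, at most a fraction $1/\beta$ of the maps $h\in\mathcal H$ satisfy $h(a)=h(a')$; see [4]. We index the variables by

$$
I=\{(h,Z):h\in\mathcal H,\ Z\subseteq[0:\beta-1]\}
$$

and set $I_a=\{(h,Z)\in I:h(a)\in Z\}$ for $a\in\mathcal V$.

A *scenario of type* $J$, where $\emptyset\ne J\subseteq I$, consists of the constraints $x_i\ge1$, $i\in J$. Rows are repeated so that $m=|I|$. Let $M=\lceil2|\mathcal V|/\delta\rceil$. For each vertex $a$, we create one scenario of type $I_a$. For each edge $\{a,a'\}$, we create $M$ scenarios of each of the four types

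$$
I,\qquad J_1=I_a\setminus I_{a'},\qquad J_2=I_{a'}\setminus I_a,\qquad J_3=I\setminus(I_a\cup I_{a'}).
$$

These sets are nonempty, and $J_1,J_2,J_3$ are pairwise disjoint. All $N=4M|E|+|\mathcal V|$ scenarios get the same probability, and

$$
\tau=k/N\qquad\text{with}\qquad k=2M|E|+\kappa-1 .
$$

Since $|I|\le P^22^\beta$, the construction takes the stated time.

We set $x=\mathbb 1/(2-\delta)$. By homogeneity, it suffices to prove $\varphi(\mathbb 1)\le1/(1-2\delta)$ if $G$ has an independent set of size $\kappa$, and $\varphi(\mathbb 1)\ge2-\delta$ otherwise. At the point $\mathbb 1$, a scenario of type $J$ has the excess $(1-u(J))^+$, where $u(J)=\sum_{i\in J}u_i$.

*Case 1: $G$ has an independent set $W$ of size $\kappa$.* Let $\mu$ be the distribution of $(h,h(W))$ for a uniformly random $h\in\mathcal H$. Then $\mu(I_a)=1$ for $a\in W$, and $\mu(I_a)\le\kappa/\beta\le\delta$ for $a\notin W$. No edge has both ends in $W$. Hence, for each edge, one of $J_1,J_2,J_3$ has measure at least $1-2\delta$.

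For $u=\mu/(1-2\delta)$, at least $2M|E|+\kappa=k+1$ scenarios therefore have excess zero. They form an admissible set, and (5) gives $\varphi(\mathbb 1)\le\|u\|=1/(1-2\delta)$.

*Case 2: $G$ has no independent set of size $\kappa$.* Suppose that $\varphi(\mathbb 1)<2-\delta$, and let $(T,u)$ be an optimal pair. Then $\Delta=2-\delta-\|u\|$ lies in $(0,2)$, and

$$
\sum_{s\in T}e^s(u)<(|T|-k)\Delta .
$$

We give a scenario of type $J$ the *score*

$$
\gamma(J)=\Big(1-\frac{(1-u(J))^+}{\Delta}\Big)^+\in[0,1].
$$

By the last inequality, the total score of all scenarios exceeds $k$. We show that this is impossible.

If $\gamma(J)>0$, then $\gamma(J)\le1-(1-u(J))/\Delta$. Thus, two disjoint sets $J,J'$ with positive scores satisfy

$$
\gamma(J)+\gamma(J')\le2-\frac{2-\|u\|}\Delta=1-\frac\delta\Delta\le1-\frac\delta2 .\tag{7}
$$

Fix an edge $\{a,a'\}$ and let $\Gamma=\gamma(I)+\gamma(J_1)+\gamma(J_2)+\gamma(J_3)$. We claim that $\Gamma\le2$, and that $\Gamma\le2-\delta/2$ if both $\gamma(I_a)$ and $\gamma(I_{a'})$ are positive. We distinguish how many of $J_1,J_2,J_3$ have a positive score.

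- If none has, then $\Gamma\le1$.
- If exactly one has, then $\Gamma\le2$. This set is disjoint from $I_a$ or from $I_{a'}$. If both of these have positive scores, (7) gives $\Gamma\le2-\delta/2$.
- If exactly two have, then (7) gives $\Gamma\le2-\delta/2$.
- If all three have, then $\gamma(I)>0$ as well, and
$$
\Gamma\le4-\frac{(1-\|u\|)+(3-\|u\|)}\Delta=2-\frac{2\delta}\Delta\le2-\delta .
$$

This proves the claim. Now let $W=\{a\in\mathcal V:\gamma(I_a)>0\}$. If $W$ contains an edge, the total score is at most

$$
2M|E|-M\delta/2+|\mathcal V|\le2M|E|\le k .
$$

Otherwise, $W$ is independent and $|W|\le\kappa-1$. The total score is then at most $2M|E|+\kappa-1=k$. Both cases give a contradiction. □

**Corollary 1.** *Fix $\rho\in[1,2)$, and let $\ell$ denote the input size. The following holds even for equiprobable scenarios whose rows are unit vectors.*

1. *The $\rho$-separation problem cannot be solved in polynomial time unless $\mathrm{FPT}=\mathrm{W}[1]$.*
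2. *Under Almost-ETH, it cannot be solved in time $\ell^{O((\log\ell)^{1-\xi})}$ for any $\xi\in(0,1)$.*

*Proof.* On the input built in Proposition 2, a $\rho$-separation routine returns a cut if and only if $G$ has an independent set of size $\kappa$. A polynomial-time routine would thus solve INDEPENDENT SET in time $2^{O(\kappa)}|\mathcal V|^{O(1)}$. This problem is $\mathrm W[1]$-complete with parameter $\kappa$ [8], which proves the first claim.

For the second claim, split the $L$ clauses of a 3-SAT formula into $\kappa\le\lceil\sqrt L\rceil$ groups of at most $\lceil\sqrt L\rceil$ clauses. Create a vertex for each group and each assignment of its variables that satisfies its clauses. Join two vertices if their assignments disagree on a common variable. The formula is satisfiable if and only if this graph has an independent set of size $\kappa$.

The cases $E=\emptyset$ and $|\mathcal V|<\kappa$ are trivial. Otherwise, since $|\mathcal V|=2^{O(\sqrt L)}$, Proposition 2 produces an input with $\log\ell=O(\sqrt L)$. A routine with the stated running time would decide satisfiability in time $2^{O(L^{1-\xi/2})}$, contradicting Almost-ETH. □

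### 4.3. Comparison with Quantile Cuts

We define $\rho$-separation for quantile cuts as in Definition 1, with $\mathcal M$ in place of multi-$\mathcal D$. For $m=1$, equiprobable scenarios, and $\tau=k/N$, it is shown in [13] that

$$
\mathcal M=\Big\{x\ge0:\ \sum_{i=1}^n\big(\max_{s\in T}A^s_{1i}\big)x_i\ge1\ \text{ for all }T\subseteq\mathcal S\text{ with }|T|=k+1\Big\};\tag{8}
$$

see also [5, Proposition 7]. The next statement is a direct consequence of (8) and a theorem of Manurangsi.

**Proposition 3.** *Under Almost-ETH, there is no constant $\rho$ for which the $\rho$-separation problem for quantile cuts can be solved in polynomial time, even for $m=1$ and equiprobable scenarios.*

*Proof.* By [11, Theorem 1], no polynomial-time algorithm distinguishes, under Almost-ETH, graphs $(\mathcal V,E)$ with a clique of a given size $\kappa$ from graphs in which every set of $\kappa$ vertices has edge density at most $\zeta=2^{-\sqrt{\log_2|\mathcal V|}}$. We may assume that $\kappa\ge3$, $|E|\ge\binom\kappa2$, and $3\rho^2\zeta<1$.

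Create one scenario $x_a+x_{a'}\ge1$ for each edge $\{a,a'\}$, and set $k=\binom\kappa2-1$ and $x=\mathbb 1/(\rho(\kappa+1))$, where $\rho$ is taken to be an integer. If there is a clique of size $\kappa$, its edges show by (8) that $\rho x\notin\mathcal M$.

In the other case, averaging shows that every set of at least $\kappa$ vertices has density at most $\zeta$. A set of at most $\rho(\kappa+1)$ vertices then spans at most $\zeta\rho^2(\kappa+1)^2/2<\binom\kappa2$ edges. By (8), $x\in\mathcal M$. A $\rho$-separation routine would therefore distinguish the two cases. □

## 5. Separation Routines

We now give two routines that complement the two parts of Corollary 1.

### 5.1. A Threshold Approach

For $x\ge0$ and $\theta\ge0$, let

$$
T_\theta=\{s\in\mathcal S:\ \nu^s(x)\le\theta\}.
$$

The routine forms $T_{1/2}$. If this set is admissible and $\varphi_{T_{1/2}}(x)<1$, it returns the corresponding MD-VI. Otherwise, it asserts that $2x\in\text{multi-}\mathcal D$.

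**Proposition 4.** *For every $\theta\ge\varphi(x)$, the set $T_\theta$ is admissible and*

$$
\varphi_{T_\theta}(x)\le\varphi(x)+\theta .
$$

*Consequently, the threshold approach solves the $2$-separation problem with one linear problem.*

*Proof.* Let $(T^*,u^*)$ be an optimal pair. For $s\in T^*$, Inequality (3) and Lemma 2 give

$$
\nu^s(x)\le(u^*)^\top x+D=\varphi(x)\le\theta .
$$

Hence, $T^*\subseteq T_\theta$ and $r=r(T_\theta)\ge r^*>0$. The scenarios in $T_\theta\setminus T^*$ have total probability $r-r^*$, and each of them satisfies $e^s(u^*)\le\theta$ by (3). Inserting $u^*$ in (5) yields

$$
\varphi_{T_\theta}(x)\le(u^*)^\top x+\frac{r^*D+(r-r^*)\theta}r\le\varphi(x)+\theta .
$$

If $2x\notin\text{multi-}\mathcal D$, then $\varphi(x)<1/2$. Taking $\theta=1/2$ gives $\varphi_{T_{1/2}}(x)<1$, so the routine returns a violated MD-VI. □

For $m=1$, there are no multipliers to choose, and the coefficients of the cut are obtained by sorting each column.

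### 5.2. A Multiplicative-Update Approach

The loss in Proposition 4 comes from selected scenarios whose excess over $u^*$ is much larger than $D$. We now search for a set that contains $T^*$ and on which this loss is small.

Let $q\ge5$ be an integer and $\eta=1/q$. Multiplying column $i$ of every $A^s$ by $x_i$ and replacing $x$ by $\mathbb 1$ changes neither the values $\varphi_T$ nor the optimal multipliers. We therefore describe the search for $x=\mathbb 1$. For $Q\subseteq\mathcal S$, let

$$
b(Q)=\sum_{s\in Q}\ \sum_{j:\,A^s_{j\cdot}\ne0}\frac{(A^s_{j\cdot})^\top}{\|A^s_{j\cdot}\|},
$$

so that $\|b(Q)\|\le|Q|\,m$.

We build one search tree for each $Q\subseteq\mathcal S$ with $|Q|\le q$ and each $d\in\{0,\eta,2\eta,\dots,1\}$. Its nodes are vectors $u\ge0$, and its root is $b(Q)/(qm)$. Every node of depth at most

$$
R=\lceil4q^2(1+\ln(qm))\rceil
$$

is processed as follows.

(i) Compute $T(u)=\{s\in\mathcal S:e^s(u)\le d+2\eta\}$.

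(ii) For each $s\notin T(u)$, compute a maximizer $z^s$ in (4) and create the child with entries $u_i(1+\eta z^s_i/2)$.

(iii) If $T(u)$ is admissible, record it and compute a maximizer $(z^s)_{s\in T(u)}$ in (6). For each $s\in T(u)$, create the child with entries $u_i(1-\eta z^s_i/2)$.

In the next two lemmas, we assume $\varphi(\mathbb 1)\le1$ and fix an optimal pair $(T^*,u^*)$. Thus, $\|u^*\|+D\le1$. The first lemma shows that the relevant part of $u^*$ lies below some vector $b(Q)$.

**Lemma 3.** *There is a set $Q\subseteq T^*$ with $|Q|\le q$ such that $v=\min\{u^*,b(Q)\}$ satisfies $e^s(v)\le D+\eta$ for all $s\in T^*$.*

*Proof.* For $s\in T^*$, let $\lambda^s$ attain $e^s(u^*)$ and set $f^s=(A^s)^\top\lambda^s$. By Lemma 2,

$$
\sum_{j=1}^m\lambda^s_j\|A^s_{j\cdot}\|=\|f^s\|\le\|u^*\|+D\le1 .
$$

Hence, $\lambda^s_j\le1/\|A^s_{j\cdot}\|$ for each nonzero row, and so $f^s\le b(\{s\})$.

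Start with $Q=\emptyset$, and suppose that the current $v$ has $e^s(v)>D+\eta$ for some $s\in T^*$. We have

$$
(f^s-v)^+\le(f^s-u^*)^++(\min\{f^s,u^*\}-v)^+ .
$$

The left-hand side has norm at least $e^s(v)$, and the first term on the right has norm at most $D$. The last term therefore has norm greater than $\eta$.

After adding $s$ to $Q$, the new vector $v$ is at least the old one and at least $\min\{f^s,u^*\}$. Its norm has thus grown by more than $\eta$. Since $\|v\|\le\|u^*\|\le1$, this can happen at most $q$ times. □

We fix these $Q$ and $v$, as well as a grid value $d\in[D,D+\eta]$, and consider the corresponding tree. A node $u$ is *successful* if $T(u)$ is admissible and $\varphi_{T(u)}(\mathbb 1)\le1+4\eta$.

**Lemma 4.** *Every processed node $u$ that is not successful has a child with entries $u_i(1+\sigma\eta z_i/2)$, where $\sigma\in\{-1,1\}$, $z\in[0,1]^n$, and*

$$
\sigma(v-u)^\top z>\eta .
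$$

*Proof.* Suppose first that there is a scenario $s\in T^*\setminus T(u)$. The vector $z^s$ from Step (ii) satisfies

$$
\nu^s(z^s)-u^\top z^s=e^s(u)>D+2\eta .
$$

By (4) and Lemma 3, $\nu^s(z^s)-v^\top z^s\le D+\eta$. Subtracting gives $(v-u)^\top z^s>\eta$, which is the claim with $\sigma=1$.

Now suppose that $T^*\subseteq T=T(u)$. Then $T$ is admissible, so $\varphi_T(\mathbb 1)>1+4\eta$. Let $r=r(T)$, take the vectors $z^s$ from Step (iii), and set $g^s=\nu^s(z^s)-(u^*)^\top z^s$. Since $\sum_{s\in T}p^sz^s=r\mathbb 1$, we have

$$
\sum_{s\in T}p^sg^s=r\big(\varphi_T(\mathbb 1)-\|u^*\|\big)>r(D+4\eta).
$$

By (4) and Lemma 2, the scenarios in $T^*$ contribute at most $r^*D$ to this sum. The remaining ones have total probability $r-r^*$. Hence, some $s\in T\setminus T^*$ has $g^s>D+4\eta$.

Using $v\le u^*$ on the one hand, and (4) together with $s\in T(u)$ on the other hand, we obtain

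$$
\nu^s(z^s)-v^\top z^s>D+4\eta,\qquad \nu^s(z^s)-u^\top z^s\le e^s(u)\le D+3\eta .
$$

Thus, $(u-v)^\top z^s>\eta$, which is the claim with $\sigma=-1$. □

**Proposition 5.** *For every $\varepsilon\in(0,1]$, the $(1+\varepsilon)$-separation problem can be solved deterministically in time*

$$
N^{O(\varepsilon^{-2}\log(2m/\varepsilon))}\cdot\ell^{O(1)},
$$

*where $\ell$ is the input size.*

*Proof.* We first show that, if $\varphi(\mathbb 1)\le1$, the tree fixed above has a successful node of depth at most $R$. Consider

$$
\Phi(u)=\sum_{i=1}^n\Big(v_i\ln\frac{v_i}{u_i}-v_i+u_i\Big),
$$

where a term with $v_i=0$ is read as $u_i$. If $v_i>0$, then $u_i>0$ at the root and hence at every node. Each term is nonnegative. At the root, $v\le qm\,u$, $\|v\|\le1$, and $\|u\|\le1$, so $\Phi(u)\le1+\ln(qm)$.

Move from an unsuccessful node to the child given by Lemma 4, and write $t_i=\sigma\eta z_i/2$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, the change of $\Phi$ is

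$$
\sum_{i=1}^n\big(u_it_i-v_i\ln(1+t_i)\big)\le-\frac\eta2\,\sigma(v-u)^\top z+\frac{\eta^2}4\|v\|<-\frac{\eta^2}4 .
$$

As $\Phi$ stays nonnegative, we cannot make $R+1$ such moves. A successful node is therefore reached at depth at most $R$.

Given $x$ and $\varepsilon$, we choose $q=\lceil5/\varepsilon\rceil$ and run the search for the point $x'=(1+5\eta)x$, after scaling the columns as described. If some recorded set $T$ has $\varphi_T(x')\le1+4\eta$, then $\varphi_T(x)<1$, and we return the corresponding MD-VI. Otherwise, the above shows that $\varphi(x')>1$. Since $5\eta\le\varepsilon$, it follows that $(1+\varepsilon)x\in\text{multi-}\mathcal D$.

There are at most $(q+1)(N+1)^q$ trees. Each has at most $N^{R+1}$ processed nodes, and each node requires at most $N+1$ linear problems.

It remains to bound the encoding lengths. We write (4) and (6) as linear problems with one additional variable for each term $\nu^s$, and we always take optimal vertices. The feasible regions do not depend on the node vector $u$. Hence, all vectors $z^s$ have size polynomial in $\ell$ and $\log q$. Each entry of a node is an entry of the root times at most $R+1$ factors of this size. Since $q\le R=O(\varepsilon^{-2}\log(2m/\varepsilon))$, the running time follows. □

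For fixed $m$ and $\varepsilon$, this running time is polynomial. In view of Proposition 3, the stronger closure multi-$\mathcal D$ is thus easier to separate approximately than $\mathcal M$, assuming Almost-ETH.

For fixed $\varepsilon<1$ and arbitrary $m$, the running time is $N^{O(\log 2m)}\ell^{O(1)}$. By Corollary 1, Almost-ETH rules out the exponent $O((\log 2m)^{1-\xi})$ for every $\xi\in(0,1)$. Proposition 5 also shows that, for $\rho>1$, Corollary 1 cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## 6. Conclusion

In this paper, we studied the approximate separation of multi-disjunctive inequalities for chance-constrained covering problems. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the best constant factor achievable in polynomial time is exactly $2$. Every factor above $1$ is achievable in quasi-polynomial time, and in polynomial time if the number of rows per scenario is fixed.

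The factor $2$ is attained by a small change to the first iteration of the ADM-like heuristic of [5]: one selects only the scenarios violated by at least $1/2$. We have not tested this rule numerically. Our lower bounds concern the separation of MD-VIs and do not apply to relaxations built from other inequalities.

Two questions remain open. First, Proposition 1 uses probabilities of very different magnitudes, so it does not settle exact separation for $m=1$ with equiprobable scenarios. Second, our algorithms rely on the covering structure, and we do not know whether similar guarantees hold for the packing problems considered in the experiments of [5].

## Appendix A. Selecting All Violated Scenarios Guarantees No Finite Factor

For $m=1$, both heuristics in [5, Section 4.3] select the set of all scenarios violated by the given point. Let $\eta\in(0,1)$, $\tau=1/2$, $x=(1,1)^\top$, and

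$$
A^1=(\eta,\ 0),\quad p^1=\frac12+\frac\eta4,\qquad A^2=\Big(0,\ 1-\frac\eta2\Big),\quad p^2=\frac12-\frac\eta4 .
$$

Both scenarios are violated by $x$. The MD-VI for $T=\{1,2\}$ is equivalent to

$$
\eta x_1+\Big(1-\frac\eta2\Big)^2x_2\ge1 .
$$

Its left-hand side equals $1+\eta^2/4$ at $x$, so the heuristics return no cut. However, $T=\{1\}$ is admissible and gives $\eta x_1\ge1$. Hence, $\rho x\notin\text{multi-}\mathcal D$ for every $\rho<1/\eta$, and $1/\eta$ can be arbitrarily large. For $\eta\le1/2$, the threshold approach selects $T_{1/2}=\{1\}$ and finds this cut.
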